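# A SHORT SECOND-MOMENT PROOF OF THE REGRET BOUND FOR MATCHING EXPERTS TO CASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clinic that assigns patients to experts must learn who is accurate on which cases, while taking each expert's workload into account. Atan, Tekin, van der Schaar and Hsu proposed the algorithm DEX for this task. Their main theorem bounds its regret by $O(DFN^{\gamma}\log N)$ for $N$ patients, $F$ experts and $D$ context types, with an explicit exponent $\gamma<1$. We give a short, self-contained proof of this theorem for the same algorithm and parameters. It rests on one counting inequality and one variance recursion, and needs no tail bound or identification of worst-case arrivals. The constants are explicit, and the contexts may be chosen adaptively. We also show that the bound is attained, and that a smaller control function removes the logarithm.

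## 1. INTRODUCTION

The best reader of a medical case depends on the patient, and a clinic can learn this dependence only from the cases it has already assigned. The algorithm *Discover the Expert* (DEX) of Atan et al. [1] groups similar patients into intervals, which it refines as data accumulate. In each interval it tries every expert sufficiently often, and otherwise follows its estimates. Theorem 1 of [1] bounds the total loss caused by this learning.

The proof given here starts from one observation. For the $j$th patient served by an interval, if DEX follows its estimates, then their discretization error and expected sampling error are both $O(j^{-\alpha/p})$. Here $\alpha$ is the smoothness exponent and $p$ is the splitting exponent. The cost of an interval is therefore bounded in terms of its length, and it remains only to sum powers of lengths.

Overall, this paper (*i*) proves Theorem 1 of [1] for every $\alpha>0$ and every context process, (*ii*) makes its constants explicit, and (*iii*) shows that its order in $D$, $F$ and $N$ is exact for DEX. The separate confidence statement in Theorem 2 of [1] is neither used nor reproved.

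## 2. RELATED WORK

The proof in [1] has five lemmas. It bounds the depth of the partition, counts explorations, and separates suboptimal from near-optimal experts. Suboptimal experts are handled by comparison with two artificial i.i.d. processes and by Chernoff–Hoeffding bounds. Near-optimal experts are handled by arguing that uniform arrivals are the worst case. The closest predecessor is the adaptive-partition analysis of Tekin and van der Schaar [2], which also passes through near-optimal choices and worst-case arrivals. We know of no later simplification. Other contextual algorithms achieve better exponents [3], but their guarantees do not apply to DEX.

Our ingredients have classical sources. Bounding the loss of a greedy choice by estimation errors is the textbook first step for forced exploration [4, 5], where it is followed by Hoeffding's inequality and a union bound. Charging a cell to its parent and cutting a sum at one scale are standard in metric bandits [3, 6]. The recursion in Lemma 2 is the calculation behind the Hájek–Rényi inequality and Chow's martingale version of it [7, 8]. Related risk bounds for adaptively sampled means appear in [9] and [10, Lemma A.6]. The exploration count and the parameter values come from [1]. Everything we use is proved below.

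The argument is simpler than both the original and the textbook route in three respects. (i) It bounds expected errors directly, so there are no confidence radii, failure events or union bounds. (ii) It treats all experts alike, so no gap threshold or comparison process is needed. (iii) One inequality controls both the number of intervals and their total error, which replaces the depth bound and the worst-case arrival argument.

## 3. PROBLEM FORMULATION

There are $F$ experts, indexed by $f$, and $D$ context types, indexed by $d$. Patient $n$ has contexts $x^d(n)\in\mathcal X^d\subseteq[0,1]$. When this patient arrives, expert $f$ has a known congestion cost $c_f(n)\in[0,1]$. Contexts and costs may depend on the past in any way, which includes the queueing dynamics of [1].

The algorithm chooses a type $d(n)$ and an expert $a(n)$, and the expert is shown the context of that type. The reward $r(n)$ is 1 for a correct diagnosis and 0 otherwise. It is observed before the next patient arrives.

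Let $\mathcal G_n$ be the $\sigma$-field generated by the contexts, costs and choices for patients $1,\dots,n$ and the rewards of patients $1,\dots,n-1$. The unknown accuracy of expert $f$, when shown the type-$d$ context $x$, is $\pi_f^d(x)\in[0,1]$. This means that

$$\xi_n:=r(n)-\pi_{a(n)}^{d(n)}\big(x^{d(n)}(n)\big)\quad\text{satisfies}\quad \mathrm E[\xi_n\mid\mathcal G_n]=0. \tag{1}$$

Since rewards lie in $[0,1]$, we also have $\mathrm E[\xi_n^2\mid\mathcal G_n]\le 1/4$. As in [1], we assume the following property.

**Definition 1. *Similarity Property.*** There are $L,\alpha>0$ such that $|\pi_f^d(x)-\pi_f^d(x')|\le L|x-x'|^\alpha$ for all $d$, $f$ and $x,x'\in\mathcal X^d$.

Fix a tradeoff weight $\lambda>0$, and let $\mu_f^d(n):=\pi_f^d(x^d(n))-\lambda c_f(n)$ be the mean net reward of the pair $(d,f)$. The benchmark of [1] selects the best pair at the current congestion levels. The loss on patient $n$ is thus

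$$\Delta_n:=\max_{d,f}\mu_f^d(n)-\mu_{a(n)}^{d(n)}(n)\in[0,1+\lambda].$$

Because the costs are random, we place both the benchmark and the algorithm under the expectation. By (1), the regret is

$$\mathrm{Reg}(N):=\mathrm E\sum_{n=1}^N\Big[\max_{d,f}\mu_f^d(n)-r(n)+\lambda c_{a(n)}(n)\Big]=\mathrm E\sum_{n=1}^N\Delta_n .$$

## 4. DISCOVER THE EXPERT (DEX)

We recall the algorithm with the parameters chosen in the appendix of [1]. These are an arbitrary $A>0$ and

$$p=\frac{3\alpha+\sqrt{9\alpha^2+8\alpha}}{2},\qquad z=\frac{2\alpha}{p},\qquad H(n)=n^z\log n .$$

Since $p^2=3\alpha p+2\alpha$, they satisfy

$$p>3\alpha,\qquad z(1+p)=p-\alpha. \tag{2}$$

**Intervals and Splitting.** Each type has its own partition of $[0,1]$ into *active* dyadic intervals, initially $\{[0,1]\}$. The active type-$d$ interval containing $x^d(n)$ *serves* patient $n$. An interval $C$ of level $l$ has length $|C|=2^{1-l}$. As soon as it has served more than $A2^{pl}=A(2/|C|)^p$ patients, it is replaced by its two halves. It therefore serves at most

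$$q(C):=\lfloor A(2/|C|)^p\rfloor+1\le b\,|C|^{-p} \tag{3}$$

patients, where $b:=1+2^pA$.

**Counters and Estimates.** Let $C$ be the type-$d$ interval serving patient $n$. Consider the earlier patients served by $C$ for whom the pair $(d,f)$ was chosen. Their number is $T_{C,f}^d(n)$, and their average reward is $\bar r_f^d(n)$.

**Exploration and Exploitation.** If one of these $DF$ counters is at most $H(n)$, DEX *explores* by choosing a pair with such a counter. (It prefers less congested experts, which plays no role here.) Otherwise it *exploits* by choosing a pair $(d,f)$ that maximizes $\bar r_f^d(n)-\lambda c_f(n)$.

**Theorem 1.** *Let*

$$\gamma:=\frac{1+p-\alpha}{1+p}=\frac{2+\alpha+\sqrt{9\alpha^2+8\alpha}}{2+3\alpha+\sqrt{9\alpha^2+8\alpha}} .$$

*For every $N\ge1$, DEX satisfies*

$$\mathrm{Reg}(N)\le\Big(3+\frac2A\Big)DFN^{\gamma}\Big[(1+\lambda)(1+\log N)+b(L+3)\Big].$$

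*In particular, $\mathrm{Reg}(N)=O(DFN^\gamma\log N)$.*

The exponent $\gamma$ is called $f(\alpha)$ in [1]. Since $\gamma<1$, the regret per patient tends to zero. The proof also shows that the logarithm in the control function $H$ is not needed for the regret bound.

**Corollary 1.** *If DEX is run with $H(n)=n^z$, then $\mathrm{Reg}(N)=O(DFN^\gamma)$.*

Both statements are proved in Section 7.

## 5. ILLUSTRATIVE RESULTS

Two examples show the limits of Theorem 1. Neither is used in its proof.

**The bound is attained.** Let $F\ge2$ and let all costs be zero. Suppose that one expert is always right and the others are always wrong. Give each patient the same context in every coordinate, namely the midpoint of a longest active interval. The $D$ partitions then coincide, and their levels are exhausted in order.

The last interval of length $2^{-i}$ is split at a time $N_i=\Theta(2^{(1+p)i})$. Each interval of that length serves $\Theta(2^{pi})$ patients, all with indices in $(N_{i-1},N_i]$. By (2), at most $DF(H(N_i)+1)=O(DF\,i\,2^{(p-\alpha)i})$ of them are explorations. For large $i$, each such interval therefore sees an exploitation. By then, each of the $D(F-1)$ wrong pairs has been chosen there more than $H(N_{i-1})$ times, at a loss of 1 each time. Hence

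$$\mathrm{Reg}(N_i)\ge 2^iD(F-1)H(N_{i-1})=\Omega\big(DFN_i^\gamma\log N_i\big),$$

with an implied constant depending only on $\alpha$ and $A$.

**The meaning of accuracy.** Equation (1) spells out what the analysis in [1] uses when it treats $\pi_f^d$ as the mean of each observed reward. The theorem would be false if $\pi_f^d$ were only an average over the other coordinates.

To see this, take one expert and two i.i.d. uniform contexts. Let the expert be correct with probability $(x^1+x^2)/2$, whichever context is shown. The averaged accuracies are $1/4+x^d/2$, and their maximum has mean $7/12$. Every algorithm has mean reward $1/2$, so its regret would be $N/12$.

## 6. CONCLUSIONS

The regret bound of DEX follows from counting the patients consumed by each split and from the variance of a martingale. The argument covers arbitrary arrivals and congestion, and it gives the exact worst-case order. The logarithm in that order comes entirely from the prescribed amount of exploration.

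## 7. APPENDICES

### 7.1. Preliminaries

Fix $N$ and put $m:=N^{1/(1+p)}$. Let $\mathcal I^d$ be the random set of type-$d$ intervals activated during the first $N$ patients, including $[0,1]$.

**Lemma 1. *Power sums of interval lengths.*** *On every sample path, for $0\le s\le p$,*

$$\sum_{C\in\mathcal I^d}|C|^{-s}\le(3+2/A)\,m^{1+s}.$$

*Proof.* Splitting $C$ consumes more than $A(2/|C|)^p$ patients, and its two halves add $2(2/|C|)^p$ to the sum for $s=p$. Each patient is served by just one type-$d$ interval, so

$$\sum_{C\in\mathcal I^d}|C|^{-p}\le1+2N/A\le(1+2/A)\,m^{1+p}.$$

Intervals shorter than $1/m$ satisfy $|C|^{-s}\le m^{s-p}|C|^{-p}$, so together they contribute at most $(1+2/A)m^{1+s}$. There are fewer than $2m$ other dyadic intervals, and each contributes at most $m^s$. ∎

**Lemma 2. *Average noise of an adaptive sample.*** *Let $e_n\in\{0,1\}$ be $\mathcal G_n$-measurable, and put $T=\sum_{n\le N}e_n$ and $M=\sum_{n\le N}e_n\xi_n$. For every $h>0$,*

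$$\mathrm E\,\frac{|M|}{\max(T,h)}\le\frac{P(T>0)}{\sqrt h}.$$

*Proof.* Let $T_n$ and $M_n$ be the partial sums, and put $W_n=\max(T_n,h)$. Both $W_n$ and $M_{n-1}$ are $\mathcal G_n$-measurable. Also $W_n\ge W_{n-1}$ and $2W_n\ge T_n+h$. Expanding the square and using (1) gives

$$\mathrm E\Big[\frac{M_n^2}{W_n^2}\,\Big|\,\mathcal G_n\Big]\le\frac{M_{n-1}^2+e_n/4}{W_n^2}\le\frac{M_{n-1}^2}{W_{n-1}^2}+\frac{e_n}{(T_n+h)^2}.$$

Taking expectations and summing over $n$,

$$\mathrm E\,\frac{M^2}{W_N^2}\le\mathrm E\sum_{t=1}^{T}\frac1{(t+h)^2}\le\frac{P(T>0)}h .$$

Since $M=0$ outside the event $\{T>0\}$, the Cauchy–Schwarz inequality gives the claim. ∎

### 7.2. Proof of Theorem 1 and Corollary 1

*Proof.* We charge all losses to triples $(d,f,C)$, where $C$ is a dyadic interval of type $d$.

*Explorations.* Each exploration increments a counter $T_{C,f}^d$ whose value is at most $H(N)$. Explorations therefore cost at most $(1+\lambda)(H(N)+1)$ for each triple with $C\in\mathcal I^d$.

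*Exploitations.* The chosen pair has an estimated net reward at least as large as that of a best pair. If these pairs differ, $\Delta_n$ is at most the sum of their two estimation errors. The costs are known exactly, so in every exploitation

$$\Delta_n\le\sum_{d,f}\big|\bar r_f^d(n)-\pi_f^d(x^d(n))\big| .$$

Charge the $(d,f)$ term to $(d,f,C)$, where $C$ is the type-$d$ interval serving patient $n$.

Now fix a triple $(d,f,C)$ and an integer $1\le j\le q(C)$. In Lemma 2 take $h=j^z/4$, and let $e_n$ indicate that patient $n$ is among the first $j-1$ patients served by $C$ and is assigned the pair $(d,f)$. This indicator is $\mathcal G_n$-measurable.

Suppose that $C$ serves a $j$th patient $n\le N$, and that DEX exploits for this patient. Then $n\ge j$, and $n\ge2$ because DEX explores for patient 1. Hence

$$T=T_{C,f}^d(n)>H(n)\ge n^z/4\ge h.$$

The estimate $\bar r_f^d(n)$ equals $M/T$ plus an average of values of $\pi_f^d$ at points of $C$. By Definition 1, this patient's charge to the triple is at most $L|C|^\alpha+|M|/\max(T,h)$.

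If there is no such patient, the charge is zero. Both a nonzero charge and the event $T>0$ require $C\in\mathcal I^d$. By Lemma 2 and $z=2\alpha/p$, the expected charge is therefore at most

$$P(C\in\mathcal I^d)\,\big(L|C|^\alpha+2j^{-\alpha/p}\big).$$

Using $\alpha/p<1/3$ and (3), we sum over $j$:

$$\sum_{j=1}^{q(C)}\big(L|C|^\alpha+2j^{-\alpha/p}\big)\le L|C|^\alpha q(C)+3q(C)^{1-\alpha/p}\le b(L+3)|C|^{\alpha-p}.$$

*Total.* Add the charges of all triples, and apply Lemma 1 with $s=0$ and $s=p-\alpha$:

$$\begin{aligned}\mathrm{Reg}(N)&\le F\sum_d\mathrm E\sum_{C\in\mathcal I^d}\Big[(1+\lambda)(H(N)+1)+b(L+3)|C|^{\alpha-p}\Big]\\&\le(3+2/A)\,DF\,\Big[(1+\lambda)(H(N)+1)\,m+b(L+3)\,m^{1+p-\alpha}\Big].\end{aligned}$$

By (2), $m\le N^zm=m^{1+p-\alpha}=N^\gamma$. Substituting $H(N)=N^z\log N$ proves Theorem 1.

We used only that $H$ is nonnegative and nondecreasing, with $H(n)\ge n^z/4$ for $n\ge2$. Substituting $H(N)=N^z$ therefore proves Corollary 1. ∎

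## 8. REFERENCES

[1] O. Atan, C. Tekin, M. van der Schaar, and W. Hsu, "A data-driven approach for matching clinical expertise to individual cases," in *Proc. IEEE ICASSP*, 2015; version with appendices.

[2] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," arXiv:1308.4568.

[3] A. Slivkins, "Contextual bandits with similarity information," *Journal of Machine Learning Research*, vol. 15, pp. 2533–2568, 2014.

[4] A. Slivkins, "Introduction to multi-armed bandits," arXiv:1904.07272.

[5] D. J. Foster and A. Rakhlin, "Foundations of reinforcement learning and interactive decision making," arXiv:2312.16730.

[6] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," arXiv:1312.1277.

[7] J. Hájek and A. Rényi, "Generalization of an inequality of Kolmogorov," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 6, pp. 281–283, 1955.

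[8] Y. S. Chow, "A martingale inequality and the law of large numbers," *Proceedings of the American Mathematical Society*, vol. 11, pp. 107–111, 1960.

[9] J. Shin, A. Ramdas, and A. Rinaldo, "On the bias, risk and consistency of sample means in multi-armed bandits," arXiv:1902.00746.

[10] Y.-S. W. Lin, D. W. Ham, and I. Bojinov, "Benefits and costs of adaptive sampling," arXiv:2604.24652, 2026.
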